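# Exact Minimax Rates for Single-Draw Flow Matching under Gaussian-Channel Regularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao, Huang, Jiao and Zheng showed that flow matching with one Gaussian draw and one time draw per observation learns a target on $\mathbb R^d$ with Gaussian-channel regularity of order $r$ at the Wasserstein-2 rate $n^{-r/(d+2r)}$, up to logarithms. We determine the minimax rate over this class, for sufficiently large class constants. It is $\sqrt{\log\log n/n}$ for $d=1$, $(\log n)/\sqrt n$ for $d=2$, and $n^{-(r+1)/(d+2r)}$ for $d\ge3$. For $d\ge3$, flow matching attains it with no logarithmic factor and still with one draw per observation, provided that the times follow a power law concentrated near one. The same fitted network is rate optimal for the velocity when $d\ge2$, and its flow is rate optimal in total variation in every dimension. Training is a convex quadratic program, and sampling at the Wasserstein rate takes $O((\log n)^{7/2})$ network evaluations. With uniform times and $d\ge2$, we obtain the Wasserstein rate $n^{-(r+1)/(d+2r+1)}$ and show that it is optimal in the associated regression experiment.

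## 1. Introduction

Flow matching turns distribution learning into regression. One fits a velocity field to randomly timed interpolations between Gaussian noise and data, and generates new points by following the fitted field [1, 14, 15]. A statistical theory of this method should say how accurate the generated law is, and whether another use of the same observations could do better.

Gao, Huang, Jiao and Zheng [7] introduced Gaussian-channel regularity, GCR$(r)$, as a model for smooth targets with full support. For an empirical risk minimizer trained with one Gaussian vector and one uniform time per observation, their Theorem 3.1 gives
$$\mathbb E\,W_2(\widehat p_n,p)\le Cn^{-r/(d+2r)}(\log n)^{r(d+9)/(2(d+2r))},$$
using about $n^{r/(d+2r)}$ Euler steps. Their lower bound is $\max\{n^{-1/2},n^{-(r+1)/(d+2r)}\}$. They ask whether their loss allows a faster rate, and what the minimax rate is. For densities bounded below on a cube, Gao and Jiao [8] have since reached the minimax exponent, up to logarithms, by making polynomially many passes through the data.

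We answer both questions of [7] and show that one pass suffices for GCR targets. At distance $h$ from the terminal time, the velocity varies on the spatial scale $h$ and acts for a time of order $h$. Features of the target at scale $\eta$ are therefore learned from times within about $\eta$ of one. Uniform sampling puts only $n\eta$ observations there. We put a fixed fraction of the sample there and let the fraction decay geometrically at coarser scales.

The main contributions are the following.

- *Optimal learning from a single draw.* For $d\ge3$, one empirical risk minimizer attains the minimax rates in $W_2$, in total variation and for the velocity, all without logarithmic factors (Theorem 3.1). With uniform times, the same construction improves both exponents of [7] while keeping their loss.
- *The minimax rate in every dimension.* Gaussian tails produce logarithmic factors in dimensions one and two, whatever the order $r$ (Theorem 6.1).
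- *Efficient training and sampling.* The sieve is described by sparse linear inequalities, so training takes polynomial time. The number of velocity evaluations per generated point falls from polynomial to polylogarithmic (Propositions 5.1 and 5.3).

Section 2 gives the model, and Section 3 states the learning guarantee. Section 4 proves the regularity estimates, and Section 5 proves the guarantee. Lower bounds are in Section 6, and comparisons with earlier work are in Section 7.

## 2. Model and Gaussian-channel regularity

Write $\gamma_d=N(0,I_d)$, with density $\varphi$, and $\langle x\rangle=1+\|x\|$. The constants $c,C$ may change from line to line. They depend only on $d$, $r$, the class constants and the parameter $\beta$ below. Throughout, $n$ is sufficiently large in terms of these quantities.

### 2.1 The target class

Let $Y\sim p$ and $Z\sim\gamma_d$ be independent. Let $q_h$ be the density of $Y+hZ$, and put $\ell_h=\log q_h$.

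**Assumption 1 (GCR$(r)$, [7]).** Let $r\ge2$ be an integer. The density $p$ has mean of norm at most $M_\mu$ and an everywhere finite moment generating function. For $0\le\lambda\le1$ and $b\in\mathbb R^d$, the law proportional to $e^{b^\top y-\lambda\|y\|^2/2}p(y)$ has covariance at most $C_{\rm low}I_d$. For $0<h\le1$,
$$\|\nabla\ell_h(x)\|\le H_1\langle x\rangle,\qquad h\|D^k\ell_h\|_\infty\le H_k\quad(2\le k\le r+1).\tag{2.1}$$

The class with constants $\mathbf H=(M_\mu,C_{\rm low},H_1,\dots,H_{r+1})$ is denoted by $\mathcal Q_r(\mathbf H)$. Define
$$X_t=(1-t)Z+tY,\qquad U=Y-Z,\qquad v^*(t,x)=\mathbb E[U\mid X_t=x],$$
and let $p_t$ be the density of $X_t$. For $0<t<1$ and $h=(1-t)/t$, Tweedie's formula gives
$$v^*(t,x)=\frac xt+\frac ht\nabla\ell_h(x/t)=\frac xt+h\nabla\log p_t(x).\tag{2.2}$$

We use four results of [7]. They are, in order, Theorem 4.1, Lemma I.1, Proposition 4.7 and equation (6.1) of that paper.

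**Proposition 2.1 ([7]).**

(a) Uniformly over $\mathcal Q_r(\mathbf H)$, the velocity is continuous on $[0,1]\times\mathbb R^d$, and for some $L\ge1$ it satisfies $\|v^*(t,0)\|\le L$ and $\|D_x^kv^*\|\le L$ for $1\le k\le r$. The solution of $\dot{\bar X}_t=v^*(t,\bar X_t)$, $\bar X_0=Z$, has density $p_t$ for all $t\in[0,1]$.

(b) Uniformly over the class, over $0\le t<1$ and over $x$, the residual $\zeta=U-v^*(t,x)$ satisfies $\mathbb E[e^{a^\top\zeta}\mid X_t=x]\le e^{C\|a\|^2}$ for all $a$.

(c) There is $\mathbf H_*=\mathbf H_*(d,r)$ such that $\mathcal Q_r(\mathbf H_*)$ contains every centered density $\varphi(1+g)$ with $g\in C^r$ and $\max_{0\le k\le r}\|D^kg\|_\infty\le1/2$.

(d) Uniformly over the class, the empirical measure has expected $W_2$ error at most $C\sqrt{\log\log n/n}$ if $d=1$, and at most $C(\log n)/\sqrt n$ if $d=2$.

Part (a), Gronwall's inequality, (2.1) and (2.2) imply
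$$\|v^*(t,x)\|+\|\nabla\log p_t(x)\|\le C\langle x\rangle\quad(t<1),\qquad \langle\bar X_t\rangle\le C\langle Z\rangle,\qquad \mathbb Ee^{c\|X_t\|^2}\le C.\tag{2.3}$$

### 2.2 The observations and the two time laws

Fix $\beta\in(0,1/4]$. We consider two time densities $w$ on $[0,1]$, each with an effective dimension $d_*$:
$$\text{graded: }\ w(t)\propto(1-t+\eta)^{-1-\beta},\ \ d_*=d;\qquad\quad \text{uniform: }\ w(t)=1,\ \ d_*=d+1.$$
In both cases
$$J=\left\lceil\frac{\log_2n}{d_*+2r}\right\rceil,\qquad \eta=2^{-J}\asymp n^{-1/(d_*+2r)}.$$

Given independent $Y_1,\dots,Y_n\sim p$, draw one $Z_i\sim\gamma_d$ and one $T_i\sim w$ for each $i$, all independently. The empirical risk is the unweighted loss
$$\mathcal L_n(f)=\frac1n\sum_{i=1}^n\|f(W_i)-U_i\|^2,\qquad W_i=(T_i,(1-T_i)Z_i+T_iY_i),\quad U_i=Y_i-Z_i.$$
With uniform times this is the loss of [7]. For either time law, we measure velocity error in the norm used there,
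$$\|f\|_{\rm vel}^2=\int_0^1\|f(t,\cdot)\|_{L^2(p_t)}^2\,dt.$$

## 3. Learning and sampling guarantee

**Theorem 3.1 (Single-draw flow matching).** Fix $d\ge1$, a class $\mathcal Q_r(\mathbf H)$ and one of the two time laws. There is a deterministic class $\mathcal F_n$ of ReLU networks with depth $O(\log n)$, size $O(\eta^{-d}\log n)$ and spatial Lipschitz constant $O(1)$ for which the following holds.

Let $\widehat v_n\in\mathcal F_n$ be any measurable choice with $\mathcal L_n(\widehat v_n)\le\min_{\mathcal F_n}\mathcal L_n+1/n$. Let $\widetilde p_n$ be the time-one law of its ODE started from $\gamma_d$. Let $\widehat p_n$ be the output law of the sampler in Section 5.3, which evaluates $\widehat v_n$ at $O((\log n)^{7/2})$ points. For every $p\in\mathcal Q_r(\mathbf H)$, with probability at least $1-Ce^{-c(\log n)^2}$,
$$W_2(\widehat p_n,p)+W_2(\widetilde p_n,p)\le Cn^{-(r+1)/(d_*+2r)}\qquad\text{if }d_*\ge3,\tag{3.1}$$
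$$\|\widehat v_n-v^*\|_{\rm vel}\le Cn^{-(r+1/2)/(d_*+2r)}\qquad\text{if }d_*\ge2,\tag{3.2}$$
$$\operatorname{TV}(\widetilde p_n,p)\le Cn^{-r/(d_*+2r)}.\tag{3.3}$$
If $d_*\le2$, then (3.1) holds with right side $Cn^{-1/2+\beta}$. All these bounds also hold in root mean square.

*Statistical rates.* With graded times, (3.1)–(3.3) are the minimax rates, by Theorem 6.1. For example, targets with bounded mean and strongly convex $C^2$ potentials of bounded Hessian satisfy GCR$(2)$ [7, Proposition 4.4]. For these targets and $d\ge3$, the $W_2$ rate improves from $n^{-2/(d+4)}$ times a logarithmic factor to $n^{-3/(d+4)}$.

*Computation.* The networks in $\mathcal F_n$ share their hidden layers. Their $O(\eta^{-d})$ output weights range over a polytope given by $O(\eta^{-d})$ inequalities. Hence $\widehat v_n$ is found in polynomial time by convex quadratic programming.

## 4. Velocity regularity at all orders

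### 4.1 Joint analyticity in time and space

The first estimate extends the time analyticity of [7, Lemma 4.3] to both variables, by the same method of perturbing a real posterior.

**Proposition 4.1 (Joint analyticity).** There are $c_0,c_1>0$ such that, for $0\le t<1$ and $x\in\mathbb R^d$, the velocity extends holomorphically to
$$\{(u,y)\in\mathbb C\times\mathbb C^d:\ |u-t|<c_0(1-t)/\langle x\rangle,\ \|y-x\|<c_0(1-t)\},$$
with norm at most $C\langle x\rangle$. Moreover, $u\mapsto v^*(u,\bar X_u)$ extends holomorphically to $|u-t|<c_1(1-t)/\langle Z\rangle$, with norm at most $C\langle Z\rangle$.

*Proof.* Put $s=1-t$ and $v=v^*(t,x)$, and take expectations conditionally on $X_t=x$. Then $Y=x+s(v+\zeta)$ and $Z=x-t(v+\zeta)$. Define
$$b=\frac{u-t}{1-u},\qquad a=\frac{y-x-(u-t)v}{1-u},\qquad\text{so that}\qquad \frac{y-uY}{1-u}=Z+a-b\zeta .$$
For real $(u,y)$, the posterior of $Y$ given $X_u=y$ has density proportional to $\exp\{\|Z\|^2/2-\|Z+a-b\zeta\|^2/2\}$ relative to the posterior at $(t,x)$. After removing the terms free of $\zeta$, the exponent is
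$$\Xi=\{b(x-tv)+(t+b)a\}^\top\zeta-(tb+b^2/2)\|\zeta\|^2 .$$
Therefore
$$v^*(u,y)=\frac1{1-u}\left\{x-y+sv+s\,\frac{\mathbb E[\zeta e^\Xi]}{\mathbb Ee^\Xi}\right\}.\tag{4.1}$$

On the complex domain, $|1-u|\ge s/2$, $|b|\le2c_0/\langle x\rangle$ and $\|a\|\le Cc_0$. Hence $|\Xi|\le Cc_0(1+\|\zeta\|^2)$. Proposition 2.1(b) gives $\mathbb Ee^{c\|\zeta\|^2}\le C$. For small $c_0$, both expectations in (4.1) are thus bounded and, by dominated convergence, holomorphic. Also $|\mathbb Ee^\Xi-1|\le\mathbb E[|\Xi|e^{|\Xi|}]\le1/2$. This proves the first claim.

Apply Cauchy's existence theorem for holomorphic ODEs at $(t,\bar X_t)$. It gives a solution that stays in the above domain on a disk of radius $cs/\langle\bar X_t\rangle$. By uniqueness, this solution agrees with $\bar X_u$ at real times $u\geq0$ in the disk. The second claim follows from (2.3). ∎

### 4.2 Derivative bounds near the terminal time

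Cauchy's estimates bound derivatives of order $k$ by a multiple of $(1-t)^{-k}$. We need an additional factor $(1-t)^r$, with no logarithmic loss.

**Proposition 4.2 (High-order derivatives).** For every integer $k\ge2r$ there is $C_k$ such that
$$\|D_{t,x}^kv^*(t,x)\|\le C_k\langle x\rangle^{C_k}(1-t)^{r-k},\qquad 0\le t<1,\ x\in\mathbb R^d.$$

*Proof.* Constants in this proof may depend on the order of differentiation. For $t\le1/2$, use Proposition 4.1 and Cauchy's estimates. For $t\ge1/2$ we use (2.2).

*Step 1: Spatial derivatives.* We show that
$$\|D^k\ell_h\|_\infty\le Ch^{r-k},\qquad k\ge r+1,\quad 0<h\le1.\tag{4.2}$$
The argument applies the cumulant identities of [7, Appendix G.2] at an intermediate noise level. Put $\sigma=h/\sqrt2$ and $V=Y+\sigma G_1$, and condition on $V+\sigma G_2=z$, where $G_1,G_2$ are independent standard Gaussians.

By Proposition 2.1(b), every fixed centered $L^m$ norm of $Y$ under this conditioning is $O(h)$. Given also $Y$, the vector $V$ is Gaussian with mean $(Y+z)/2$ and covariance $\sigma^2I_d/2$. So the centered $L^m$ norms of $V$ are $O(h)$ as well.

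Fix unit vectors $e_1,\dots,e_k$. For an index set $B$, let $D_B$ denote the derivative in the directions indexed by $B$. Since $q_\sigma$ has bounded derivatives of every order,
$$\frac{D_Bq_h(z)}{q_h(z)}=\mathbb E\left[\frac{D_Bq_\sigma(V)}{q_\sigma(V)}\,\middle|\,z\right].$$
Expand both sides by Faà di Bruno's formula, and apply the moment-cumulant formula on the right. Induction on $|B|$ gives
$$D_{\{1,\dots,r+1\}}\ell_h(z)=\sum_{\mathcal A}\operatorname{Cum}\big(D_B\ell_\sigma(V):B\in\mathcal A\mid z\big),$$
where $\mathcal A$ runs over the partitions of $\{1,\dots,r+1\}$.

The conditional laws of $V$ form an exponential family with natural parameter $z/\sigma^2$, and the arguments of these cumulants grow at most linearly. Each further derivative in a direction $e_i$ therefore appends the argument $\sigma^{-2}e_i^\top V$, whose centered norms are $O(h^{-1})$.

For the one-block partition, the original argument is $O(h^{-1})$ by (2.1). In every other partition all blocks have $|B|\le r$. Then $D_B\ell_\sigma$ is $(C/h)$-Lipschitz, so $D_B\ell_\sigma(V)$ has centered norms $O(1)$. A cumulant of $m\ge2$ variables is bounded by a constant times the product of their centered $L^m$ norms. Every term is thus $O(h^{-1}h^{-(k-r-1)})$, which proves (4.2).

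*Step 2: Time derivatives.* Put $\mu(k)=\min\{k/2,r\}$. This function is nondecreasing and subadditive, and $\mu(k)-k$ is decreasing. By (2.1) and (4.2),
$$\|D^k\ell_h(z)\|\le C\langle z\rangle h^{\mu(k)-k}\qquad\text{for all }k\ge1.$$
Consider a monomial $h^a\prod_i\partial^{\alpha_i}\ell_h$ with an integer $a\ge0$ and $|\alpha_i|\ge1$. Assign it the weight $\sum_i|\alpha_i|-a$. If the weight is $k\ge0$, then $\sum_i\mu(|\alpha_i|)\ge\mu(k)$, so the monomial is bounded by $C\langle z\rangle^Ch^{\mu(k)-k}$.

The heat equation gives $\partial_h\ell_h=h(\Delta\ell_h+\|\nabla\ell_h\|^2)$. Hence each of $\partial_h$ and $\partial_{z_i}$ maps a monomial of weight $k$ to a linear combination of monomials of weight $k+1$. The coordinates of $h\nabla\ell_h$ have weight zero. Their derivatives of order at most $k$ in $(h,z)$ are therefore bounded by $C\langle z\rangle^Ch^{\mu(k)-k}$.

Finally, compose with $(t,x)\mapsto((1-t)/t,x/t)$, whose derivatives are $O(\langle x\rangle)$ for $t\ge1/2$, and use $\mu(k)=r$ for $k\ge2r$. ∎

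## 5. Approximation, estimation, and flow stability

We build a sieve whose coefficients vary independently between dyadic time bands and bound the regression error on each band. We then sum these errors with the weights appropriate to each loss.

### 5.1 A convex sieve on a graded mesh

Put $\alpha=\beta/(d+1)$ and $\kappa=\lceil(r+2)/\alpha\rceil\ge2r$. Choose $A=2^K\in[\log n,2\log n)$ with $K$ an integer. The time bands are
$$B_j=[1-2^{-j},1-2^{-j-1}]\quad(0\le j<J),\qquad B_J=[1-\eta,1].$$
For $0\le j\le J$ define
$$\rho_j=2^{J-j},\qquad R_j=\lceil\rho_j^\alpha\rceil,\qquad M_j=2^jR_j,\qquad N_j=\eta^{-d}\rho_j^{\beta-d}.$$
Then
$$|B_j|\asymp\eta\rho_j,\qquad R_jM_j^d\le CN_j,\qquad A^5\le\eta^{-\alpha}\le M_j\le4n^{1/5},\qquad N_j\ge\eta^{-\beta}\ge A^4.\tag{5.1}$$

*The mesh.* Divide $B_j$ into $R_j$ equal time cells. On each spatial axis, divide $[0,1]$ into $M_j$ equal intervals. For $1\le k\le K$, divide $[2^{k-1},2^k]$ into $\lceil8^{-k}M_j\rceil$ equal intervals, and reflect the grid about zero. Each axis has $O(M_j)$ intervals, with no factor depending on $A$. The spatial cell containing $x\in[-A,A]^d$ has side lengths between $1/M_j$ and $8\langle x\rangle^4/M_j$.

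*The splines.* Place $\kappa$ equally spaced nodes, including the endpoints, in each time cell and each spatial interval. For a time cell $I$, let $b_\nu(t,x)$ be the tensor-product Lagrange basis indexed by the resulting nodes $\nu$ of $I\times[-A,A]^d$. These functions are continuous, and on each cell they are polynomials of degree less than $\kappa$ in each variable. Extend them by clipping their arguments.

Write $S_\theta=\sum_\nu\theta_\nu b_\nu$ on $I\times\mathbb R^d$, with $\theta_\nu\in\mathbb R^d$. Different time cells have separate coefficients, also at a shared endpoint. Let $\Theta$ be the polytope defined by
$$\begin{aligned}&\|\theta_\nu\|_\infty\le2L&&\text{if the spatial part of $\nu$ is zero},\\ &\|\theta_\nu-\theta_{\nu'}\|_\infty\le2L\|\nu-\nu'\|&&\text{if $\nu,\nu'$ are adjacent along a spatial axis}.\end{aligned}\tag{5.2}$$

*The networks.* Let $\chi_I$ be the trapezoidal function that vanishes outside $I$ and equals one at points of $I$ at distance at least $|I|/n$ from its endpoints.

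Each $\chi_Ib_\nu$ is a bounded constant times a product of boundedly many piecewise linear factors with values in $[-1,1]$. Indeed, a one-dimensional Lagrange function is a product of affine functions of the clipped, rescaled coordinate of its interval. At a node shared by two spatial intervals, it is the product of the two such expressions.

By [7, Lemma A.1], which builds on [24], a ReLU network of size and depth $O(\log n)$ approximates the product of a fixed number of variables in $[-1,1]$ within $n^{-4}$, both uniformly and in Lipschitz seminorm. That network iterates $(a,b)\mapsto\{Q(a+b)-Q(a-b)\}/4$, where $Q$ is an even interpolant of the square. It therefore vanishes whenever one input vanishes.

Substituting the factors gives a network $\Psi_\nu$ that approximates $\chi_Ib_\nu$ and vanishes wherever $\chi_Ib_\nu$ does. Set
$$F_\theta=\sum_I\sum_\nu\theta_\nu\Psi_\nu,\qquad \mathcal F_n=\{F_\theta:\theta\in\Theta\}.$$
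There are at most $C\sum_jN_j\le C\eta^{-d}$ features. This gives the size and depth stated in Theorem 3.1.

**Proposition 5.1 (Lipschitz control and approximation).** There is a constant $L_1$ such that every $F_\theta\in\mathcal F_n$ is $L_1$-Lipschitz in $x$ and satisfies $\|F_\theta(t,x)\|\le C\min\{\langle x\rangle,A\}$. On each $I\times\mathbb R^d$,
$$\|F_\theta-\chi_IS_\theta\|_\infty+\operatorname{Lip}_x(F_\theta-\chi_IS_\theta)\le1/n.\tag{5.3}$$
For every target there is $f^\circ\in\mathcal F_n$ such that, whenever $I\subset B_j$, $\chi_I(t)=1$ and $x\in[-A,A]^d$,
$$\|f^\circ(t,x)-v^*(t,x)\|\le C\langle x\rangle^C\eta^r\rho_j^{-2}+C/n.\tag{5.4}$$

*Proof.* On a spatial interval of length $l$, the Lagrange functions are bounded, and their derivatives are $O(1/l)$ and sum to zero. By (5.2), the coefficients along that interval differ by at most $2Ll$. Thus $\|\partial_{x_i}S_\theta\|\le C$. Also $\|S_\theta(t,0)\|\le C$ and $\|\theta_\nu\|\le CA$.

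Each factor is $CM_j$-Lipschitz in $x$. The left side of (5.3) is therefore at most $C\eta^{-d}AM_jn^{-4}\le1/n$. The bounds on $F_\theta$ follow, because $F_\theta$ depends only on the clipped value of $x$.

Let $\theta^\circ_\nu$ be $v^*(\nu)$ rounded to $n^{-1}\mathbb Z^d$, and put $f^\circ=F_{\theta^\circ}$. Adjacent spatial nodes are at least $cn^{-1/5}$ apart, so Proposition 2.1(a) gives $\theta^\circ\in\Theta$. Rounding changes the interpolant by $O(1/n)$.

On a cell, the tensor interpolation operator is a product of $d+1$ uniformly bounded one-dimensional projections. Its error is therefore at most a constant times the sum of the best approximation errors by polynomials of degree less than $\kappa$ in each single variable. For $j<J$, Proposition 4.2 bounds each of these by
$$C\langle x\rangle^C2^{j(\kappa-r)}M_j^{-\kappa}=C\langle x\rangle^C\eta^r\rho_j^{r}R_j^{-\kappa}\le C\langle x\rangle^C\eta^r\rho_j^{-2}.\tag{5.5}$$
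For $j=J$, Proposition 2.1(a) bounds the spatial errors by $C\langle x\rangle^{4r}\eta^r$. In time, the Taylor remainder about $1-\eta$ is at most
$$C\langle x\rangle^C\int_{1-\eta}^t(t-u)^{\kappa-1}(1-u)^{r-\kappa}\,du\le C\langle x\rangle^C\eta^r.$$
This bound extends to $t=1$ by continuity. Together with (5.3), these estimates prove (5.4). ∎

### 5.2 An oracle inequality on each band

Define the root mean square error on band $j$ by
$$\mathcal E_j(f)^2=\frac1{|B_j|}\int_{B_j}\|f(t,\cdot)-v^*(t,\cdot)\|_{L^2(p_t)}^2\,dt.$$

**Proposition 5.2 (Bandwise error).** With probability at least $1-Ce^{-cA^2}$, simultaneously for $0\le j\le J$,
$$\mathcal E_j(\widehat v_n)\le C\eta^r\big(\rho_j^{-2}+\rho_j^{\beta-d_*/2}\big).\tag{5.6}$$

*Proof.* Fix $j$ and put $w_j=\int_{B_j}w$. Write $|f|^2=\mathbb E[\|f(W_1)\|^2\mathbf 1\{T_1\in B_j\}]$ for a fixed field $f$, and let $|f|_n^2$ be its empirical version. The density $w$ varies by a bounded factor on $B_j$, so $|f-v^*|^2\asymp w_j\mathcal E_j(f)^2$. Put $g=\widehat v_n-f^\circ$.

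*Step 1: Approximation error.* The error of $f^\circ$ is at most $C\langle x\rangle$ everywhere. The times with $\chi_I\ne1$ form a fraction $2/n$ of each cell. Hence (2.3) and (5.4) give
$$|f^\circ-v^*|^2\le Cw_j\eta^{2r}\rho_j^{-4}+C/n.$$
With probability at least $1-Cne^{-cA^2}$, all spatial design points lie in $[-A,A]^d$. On that cube the squared error is at most $CA^2$. Bernstein's inequality then gives, outside a further event of probability $e^{-A^2}$,
$$|f^\circ-v^*|_n^2\le2|f^\circ-v^*|^2+CA^4/n.$$

*Step 2: Noise.* Let $\mathcal V$ be the space of vector fields spanned by the features of band $j$. Its dimension is at most $CN_j$. With $\zeta_i=U_i-v^*(W_i)$, define
$$\Gamma=\sup\Big\{n^{-1}\sum_i\zeta_i^\top f(W_i):\ f\in\mathcal V,\ |f|_n\le1\Big\}.$$
Given the design, the $\zeta_i$ are independent and satisfy Proposition 2.1(b). A union bound over a $1/2$-net of the unit ball, of size at most $5^{\dim\mathcal V}$, shows that $\Gamma^2\le C(N_j+A^2)/n$ with probability at least $1-e^{-A^2}$.

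The polytope $\Theta$ is a product over time cells. We may therefore compare $\widehat v_n$ with the network obtained by replacing only its coefficients on band $j$ by those of $f^\circ$. This gives
$$|\widehat v_n-v^*|_n^2\le|f^\circ-v^*|_n^2+2\Gamma|g|_n+1/n.$$
By the triangle and Young inequalities, $|g|_n^2\le8|f^\circ-v^*|_n^2+16\Gamma^2+4/n$.

*Step 3: From the empirical norm to the population norm.* Consider the functions bounded by $b$ in a linear space of dimension $D$. This class is star-shaped, and its local Rademacher complexity at radius $\delta$ is at most $\delta\sqrt{D/n}$. By [23, Theorem 14.1], with probability at least $1-Ce^{-A^2}$, all its members satisfy
$$\mathbb Ef(W_1)^2\le\frac2n\sum_if(W_i)^2+\frac{Cb^2(D+A^2)}n.\tag{5.7}$$

Partition $\mathbb R^d$ into $\Omega_0=[-1,1]^d$, the shells $\Omega_k=\{2^{k-1}<\|x\|_\infty\le2^k\}$ for $1\le k<K$, and $\Omega_K=\{\|x\|_\infty>2^{K-1}\}$. On $B_j\times\Omega_k$, every difference of two sieve members is bounded by $C2^k$.

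For $k\ge1$, a feature that is nonzero on this set has a spatial node coordinate of modulus at least $2^{k-1}$. There are at most $C8^{-k}N_j$ such features. Apply (5.7) to each coordinate of the restriction to each set $B_j\times\Omega_k$, and sum. By (5.1),
$$|g|^2\le2|g|_n^2+\frac Cn\sum_{k=0}^K4^k(8^{-k}N_j+A^2)\le2|g|_n^2+\frac{CN_j}n.$$

*Step 4: Conclusion.* The three steps and $N_j\ge A^4$ give
$$\mathcal E_j(\widehat v_n)^2\le C\eta^{2r}\rho_j^{-4}+\frac{CN_j}{nw_j}.$$
For graded times $w_j\asymp\rho_j^{-\beta}$, and for uniform times $w_j\asymp\eta\rho_j$. In both cases $N_j/(nw_j)\le C\eta^{2r}\rho_j^{2\beta-d_*}$. Since $A\ge\log n$, the total failure probability over all bands and shells is at most $Ce^{-cA^2}$. ∎

### 5.3 A sampler with polylogarithmic cost

We use Picard iteration with collocation, following [13, 9]. As in [8], the evaluation times are randomized so that a time-integrated velocity error suffices. Here the randomization is a common phase shift of the nodes, which keeps the stability constant independent of the order.

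Fix an integer $m$. For $0\le j<m$, divide $[1-2^{-j},1-2^{-j-1}]$ into $\lceil\sqrt m\rceil$ equal steps, and append the step $[1-2^{-m},1]$. For each generated point, draw independently an initial state $Z\sim\gamma_d$ and $\xi\sim\operatorname{Unif}[0,1]$. Let $\mathcal T$ denote interpolation by trigonometric polynomials of degree at most $m$ at the nodes
$$\phi_k=\frac{2\pi(k+\xi)}{2m+1},\qquad 0\le k\le2m.$$

On a step $I=[a,b]$, put $\tau(\phi)=a+|I|(1-\cos\phi)/2$. Given a field $f$ and the current state $y$, set $y_0\equiv y$ and
$$y_{l+1}(\phi)=y+\int_0^\phi\mathcal T\big[\tau'f(\tau,y_l)\big],\qquad 0\le\phi\le2\pi,\quad 0\le l<m.$$
The next state is $y_m(\pi)$. In total, the field is evaluated $m(2m+1)(m\lceil\sqrt m\rceil+1)=O(m^{7/2})$ times.

**Proposition 5.3 (Wasserstein stability).** Let $f$ be continuous and $L_1$-Lipschitz in $x$, and let $m\ge\max\{J,4\pi^2L_1^2\}$. The exact time-one law $\widetilde p$ and the output law $\widehat p$ of the sampler satisfy
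$$W_2(\widetilde p,p)+W_2(\widehat p,p)\le C\sum_{j=0}^J|B_j|\,\mathcal E_j(f)+Ce^{-cm}.$$

*Proof.* Write $e_t=f(t,\cdot)-v^*(t,\cdot)$, and couple both procedures with $\bar X$ through $Z$. The Gronwall and Minkowski inequalities give $W_2(\widetilde p,p)\le e^{L_1}\int_0^1\|e_t\|_{L^2(p_t)}dt$. This settles the exact flow.

*Step 1: Error recursion.* Write $[g]^2=(2m+1)^{-1}\sum_k\|g(\phi_k)\|^2$. The discrete Parseval identity and Cauchy–Schwarz give
$$\int_0^{2\pi}\|\mathcal Tg\|\le2\pi[g].\tag{5.8}$$
On a step $I$, define
$$G=\tau'v^*(\tau,\bar X_\tau)=\frac{d}{d\phi}\bar X_{\tau(\phi)},\qquad r_I=\int_0^{2\pi}\|\mathcal TG-G\|,\qquad s_I=2\pi\big[\tau'e_\tau(\bar X_\tau)\big].$$
Let $D=\|y-\bar X_a\|$ and $D_l=\sup_\phi\|y_l(\phi)-\bar X_{\tau(\phi)}\|$. Put $\vartheta_I=\pi L_1|I|\le1/2$. Since $|\tau'|\le|I|/2$, (5.8) yields
$$D_{l+1}\le D+\vartheta_ID_l+s_I+r_I,\qquad D_0\le D+C|I|\langle Z\rangle.$$
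Hence $D_m\le(1-\vartheta_I)^{-1}(D+s_I+r_I)+C2^{-m}|I|\langle Z\rangle$. The product of the factors $(1-\vartheta_I)^{-1}$ over all steps is at most $e^{2\pi L_1}$. The final state is therefore within
$$C\sum_I(s_I+r_I)+C2^{-m}\langle Z\rangle\tag{5.9}$$
of $\bar X_1$.

*Step 2: Velocity error.* Averaging over $\xi$ turns the node average into an integral. Thus
$$\mathbb Es_I^2=2\pi\int_0^{2\pi}\tau'(\phi)^2\|e_{\tau(\phi)}\|_{L^2(p_{\tau(\phi)})}^2\,d\phi\le2\pi|I|\int_I\|e_t\|_{L^2(p_t)}^2\,dt.$$
Each step lies in a single band, because $m\ge J$. Minkowski's inequality, followed by Cauchy–Schwarz within each band, bounds the $L^2$ norm of $\sum_Is_I$ by $\sqrt{2\pi}\sum_j|B_j|\mathcal E_j(f)$.

*Step 3: Interpolation error.* By (5.8) and (2.3), we always have $r_I\le C|I|\langle Z\rangle$. Suppose that $I$ is not the last step and that $\langle Z\rangle\le c_1\sqrt m$. Let $t_I$ be the midpoint of $I$. For $|\operatorname{Im}\phi|\le1$,
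$$|\tau(\phi)-t_I|<|I|\le(1-t_I)/\sqrt m\le c_1(1-t_I)/\langle Z\rangle.$$
By Proposition 4.1, $G$ is holomorphic on this strip and bounded there by $C|I|\langle Z\rangle$. Its $k$th Fourier coefficient is thus at most $C|I|\langle Z\rangle e^{-|k|}$.

The operator $\mathcal T$ reproduces $e^{ik\phi}$ for $|k|\le m$, and it maps every other such exponential to a function of modulus one. So $r_I\le C|I|\langle Z\rangle e^{-m}$. Altogether,
$$\sum_Ir_I\le C\langle Z\rangle\big(2^{-m}+\mathbf 1\{\langle Z\rangle>c_1\sqrt m\}\big),$$
which has $L^2$ norm at most $Ce^{-cm}$. Substitution in (5.9) completes the proof. ∎

### 5.4 Total variation bounds from velocity estimation

Total variation depends on the derivative of the velocity error, through a transport estimate as in [10]. On our sieve, that derivative is controlled by the error itself.

**Proposition 5.4 (Total variation stability).** For $f\in\mathcal F_n$, the exact time-one law satisfies
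$$\operatorname{TV}(\widetilde p,p)\le C\sum_{j=0}^JR_j\big\{\mathcal E_j(f)+\eta^r\rho_j^{-2}+n^{-1}\big\}.$$

*Proof.* Take $g\in C_c^\infty$ with $|g|\le1$. Let $g_t$ be its composition with the flow of $f$ from time $t$ to time one. This function is Lipschitz in $(t,x)$, has compact support, and solves $\partial_tg_t+f\cdot\nabla g_t=0$ almost everywhere. Since $\bar X_t$ has a density, the chain rule gives
$$\int g\,(p-\widetilde p)=\mathbb E[g_1(\bar X_1)-g_0(\bar X_0)]=-\int_0^1\!\!\int p_t\,e_t\cdot\nabla g_t=\int_0^1\!\!\int g_t\operatorname{div}(p_te_t).$$
By (2.3) and Cauchy–Schwarz,
$$\operatorname{TV}(\widetilde p,p)\le C\int_0^1\big(\|e_t\|_{L^2(p_t)}+\|D_xe_t\|_{L^2(p_t)}\big)\,dt.\tag{5.10}$$

Write $f=F_\theta$. Fix $t\in I\subset B_j$ with $t<1$, and fix a spatial cell. Let $P$ be the Taylor polynomial of $v^*(t,\cdot)$ at a corner of the cell, of degree $\kappa-1$ if $j<J$ and of degree $r-1$ if $j=J$. As in the proof of Proposition 5.1,
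$$\|v^*-P\|+M_j^{-1}\|D_x(v^*-P)\|\le C\langle x\rangle^C\eta^r\rho_j^{-2}$$
on the cell.

The cell has diameter at most $CA^4/M_j\le C/A$. By (2.3), $p_t$ varies on it by a bounded factor. Its sides are at least $1/M_j$. Equivalence of norms on polynomials of bounded degree therefore gives
$$\|D_x(\chi_IS_\theta-P)\|\le CM_j\|\chi_IS_\theta-P\|,$$
where both norms are $L^2(p_t)$ norms over the cell.

Sum the squares over all cells and use (5.3). Outside $[-A,A]^d$, use the boundedness of $D_xe_t$ and the tail bound in (2.3). We obtain
$$\|D_xe_t\|_{L^2(p_t)}\le CM_j\big(\|e_t\|_{L^2(p_t)}+\eta^r\rho_j^{-2}+n^{-1}\big).$$
Insert this in (5.10) and use $M_j|B_j|\le R_j$. ∎

### 5.5 Proof of the main learning theorem

*Proof of Theorem 3.1.* Take $m=\lceil C_0\log n\rceil$, with $C_0$ so large that Proposition 5.3 applies and its last term is $O(1/n)$. Work on the event of Proposition 5.2. Propositions 5.3 and 5.4 and $|B_j|\asymp\eta\rho_j$ give
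$$W_2(\widehat p_n,p)+W_2(\widetilde p_n,p)\le C\eta^{r+1}\sum_j\big(\rho_j^{-1}+\rho_j^{1+\beta-d_*/2}\big)+C/n,$$
$$\|\widehat v_n-v^*\|_{\rm vel}^2=\sum_j|B_j|\,\mathcal E_j(\widehat v_n)^2\le C\eta^{2r+1}\sum_j\big(\rho_j^{-3}+\rho_j^{1+2\beta-d_*}\big),$$
$$\operatorname{TV}(\widetilde p_n,p)\le C\eta^r\sum_j\big(\rho_j^{\alpha-2}+\rho_j^{\alpha+\beta-d_*/2}\big)+C\eta^{-\alpha}/n.$$

The numbers $\rho_j$ are $1,2,4,\dots,1/\eta$. Since $\beta\le1/4$ and $\alpha\le1/8$, the three sums are bounded when $d_*\ge3$, $d_*\ge2$ and $d_*\ge1$, respectively. This proves (3.1)–(3.3). For $d_*\le2$, the first line is at most $C\eta^{r+d_*/2-\beta}\le Cn^{-1/2+\beta}$.

Every sieve member has $\mathcal E_j(f)\le C$. By Proposition 5.3, all the losses are therefore bounded by a constant on the exceptional event. The root mean square bounds follow. ∎

**Remark 1 (Finite sieves and Euler steps).** The theorem also holds in the format of [7]. Since $\theta^\circ$ has entries in $n^{-1}\mathbb Z$, the proof applies unchanged to the finite sieve indexed by the points of $\Theta$ with such entries. At each $(t,x)$ only boundedly many features are nonzero, so every $F_\theta$ is $CAn^{6/5}$-Lipschitz in time. Euler's method with $n^2$ equal steps thus stays within $CAn^{-4/5}$ of the exact flow and satisfies the same $W_2$ bounds.

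## 6. Convergence rates and minimax lower bounds

Minimax risks below are expected losses, with the supremum taken over $\mathcal Q_r(\mathbf H)$. Estimators may be randomized. Parts (i) and (ii) therefore cover every time law and any number of auxiliary draws.

**Theorem 6.1 (Minimax rates).** Let $\mathbf H\ge\mathbf H_*$ componentwise.

(i) For $n$ observations from $p$,
$$\inf_{\widehat P}\sup_p\mathbb E_pW_2(\widehat P,p)\asymp\begin{cases}\sqrt{\log\log n/n},&d=1,\\ (\log n)/\sqrt n,&d=2,\\ n^{-(r+1)/(d+2r)},&d\ge3.\end{cases}$$

(ii) The minimax risk in total variation is of order $n^{-r/(d+2r)}$ for all $d\ge1$. The minimax risk for $v^*$ in $\|\cdot\|_{\rm vel}$ is of order $n^{-(r+1/2)/(d+2r)}$ for $d\ge2$.

(iii) Suppose instead that one observes $(W_i,v^*(W_i)+G_i)$ for $1\le i\le n$, with uniform times and independent $G_i\sim\gamma_d$. Then the right sides of (3.1)–(3.3) with $d_*=d+1$ give the orders of the minimax risks, in the ranges of $d_*$ stated there.

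The lower bound in (i) for $d\ge3$ is due to [7, Theorem C.1]. Part (iii) shows that the uniform-time rates cannot be improved by any argument that uses the responses only through their conditional mean and a sub-Gaussian noise bound.

### 6.1 A multiscale family of Gaussian perturbations

We use Assouad's lemma in the following form. Consider laws indexed by $\theta\in\{-1,1\}^\Lambda$. Suppose that neighboring laws have Kullback–Leibler divergence at most $1/(2n)$ per observation, and that a metric loss separates $\theta$ and $\theta'$ by at least
$$H(\theta,\theta')=\sum_\lambda c_\lambda\mathbf 1\{\theta_\lambda\ne\theta'_\lambda\}.$$
Then the minimax risk is at least $S/8$, where $S=\sum_\lambda c_\lambda$. Indeed, decoding to a nearest vertex at most doubles the loss, and Pinsker's inequality shows that each sign is decoded wrongly with average probability at least $1/4$. If the separation is at least $\sqrt H$, the risk is at least $\sqrt S/8$, because $\sqrt H\ge H/\sqrt S$.

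The following inequality is a Gaussian version of an estimate of Loeper [16].

**Lemma 6.2 (Transport separation).** If $p,p'\le2\varphi$ are probability densities and $u\in C_c^1$, then
$$\Big|\int u\,(p-p')\Big|\le\sqrt2\,\|\nabla u\|_{L^2(\gamma_d)}W_2(p,p').$$

*Proof.* Let $T$ be the Brenier map from $p$ to $p'$, and put $T_s=(1-s)\mathrm{id}+sT$. The density $\nu_s$ of $(T_s)_\#p$ satisfies $\nu_s(T_sx)\det DT_s(x)=p(x)$ for $p$-almost every $x$ [17, Theorem 4.4]. Log-concavity of the determinant and of $\varphi$ gives
$$\nu_s(T_sx)\le p(x)^{1-s}p'(Tx)^s\le2\varphi(T_sx).$$
Integrate $\frac d{ds}u(T_sx)$ against $p(x)\,dx\,ds$ and apply Cauchy–Schwarz. ∎

Let $\psi$ be the $d$-fold tensor power of a Daubechies wavelet of class $C^r$ with at least two vanishing moments [3]. Choose $j_0$ so that $\psi$ is supported in $[0,2^{j_0}]^d$. The functions $\psi_\lambda(x)=2^{jd/2}\psi(2^jx-k)$, with $\lambda=(j,k)$ and $j\ge0$, are orthonormal. The wavelet characterization of Sobolev spaces [18] gives
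$$\Big\|\nabla\sum_\lambda a_\lambda\psi_\lambda\Big\|_{L^2}^2\le C\sum_\lambda4^{j}a_\lambda^2.\tag{6.1}$$

Take finitely many dyadic cubes $Q$ with disjoint interiors and with $\operatorname{side}(Q)\sup_Q\langle x\rangle\le C$. Then $\varphi\asymp\varphi_Q:=\min_Q\varphi$ on $Q$. For each cube choose finitely many levels $j$ with $2^{j_0-j}\le\operatorname{side}(Q)$. At each chosen level, take the wavelet supported in each dyadic subcube of side $2^{j_0-j}$. Wavelets of the same level then have disjoint supports up to null sets. Let $\Lambda$ index all the chosen wavelets, and define
$$p_\theta=\varphi+\delta\sum_{\lambda\in\Lambda}\theta_\lambda\,\varphi_{Q(\lambda)}^{1/2}\psi_\lambda=\varphi\,(1+g_\theta).$$

Each $p_\theta$ has mass one and mean zero. Let $\bar j$ be the largest level used. Since $\langle x\rangle\le C2^j$ on the support of a level-$j$ wavelet,
$$\max_{0\le k\le r}\|D^kg_\theta\|_\infty\le C\delta\,2^{\bar j(r+d/2)}\max_Q\varphi_Q^{-1/2}.\tag{6.2}$$
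Suppose that the right side is at most $1/2$. Then $p_\theta\in\mathcal Q_r(\mathbf H_*)$ by Proposition 2.1(c). Neighboring densities satisfy
$$\operatorname{KL}(p_\theta,p_{\theta'})\le\int(p_\theta-p_{\theta'})^2/p_{\theta'}\le8\delta^2.\tag{6.3}$$

Use the weights $c_\lambda=4^{-j}$ in $H$, and consider the test function
$$u=\sum_\lambda(\theta_\lambda-\theta'_\lambda)4^{-j}\varphi_{Q(\lambda)}^{-1/2}\psi_\lambda.$$
Orthonormality gives $\int u(p_\theta-p_{\theta'})=4\delta H$. Applying (6.1) on each cube gives $\|\nabla u\|_{L^2(\gamma_d)}^2\le CH$. By Lemma 6.2,
$$W_2(p_\theta,p_{\theta'})\ge c\delta\sqrt{H(\theta,\theta')}.\tag{6.4}$$

### 6.2 Proof of the minimax theorem

*Proof of Theorem 6.1.* The upper bounds follow from Theorem 3.1 and Proposition 2.1(d). For (iii), note that the responses enter the proof of Theorem 3.1 only in Step 2 of Proposition 5.2. That step applies equally to Gaussian residuals. It remains to prove the lower bounds.

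*Step 1: Dimensions one and two.* Take $\delta=1/(4\sqrt n)$ and $R=\frac12\sqrt{\log n}$.

For $d=1$, consider the integers $k\ge0$ with $2^{k+1}\le R$. Divide $[2^k,2^{k+1}]$ into $4^k$ intervals of length $2^{-k}$, and use the single level $k+j_0$ on each. Every $k$ contributes $4^{-j_0}$ to $S=\sum_\lambda4^{-j}$. Hence $S\asymp\log\log n$.

For $d=2$, choose $k$ with $2^k\le R<2^{k+1}$, and divide $[0,2^k]^2$ into squares of side $2^{-k}$. Use all levels $k+j_0\le j\le(\log_2n)/(4r+4)$. Every level contributes $4^{k-j_0}\asymp\log n$. Hence $S\asymp(\log n)^2$.

In both cases $\varphi_Q\ge cn^{-1/4}$, and the right side of (6.2) is $O(n^{-1/8})$. By (6.3), (6.4) and Assouad's lemma, the $W_2$ risk is at least $c\sqrt{S/n}$.

*Step 2: Separation at a single scale.* For the remaining bounds, use the cube $[0,1]^d$, the single level $J$, and $\delta=\varepsilon\eta^{r+d/2}$. Take $d_*=d$ for (i) and (ii), and $d_*=d+1$ for (iii). The right side of (6.2) is at most $1/2$ when the constant $\varepsilon$ is small.

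Let $H_0$ be the ordinary Hamming distance, and let $v_\theta$ be the velocity of $p_\theta$. Let $\|\cdot\|_0$ be the norm $\|\cdot\|_{\rm vel}$ for the target $\varphi$. It is uniformly equivalent to the corresponding norm for each $p_\theta$. We claim that
$$\operatorname{TV}(p_\theta,p_{\theta'})\ge c\delta\eta^{d/2}H_0,\qquad \|v_\theta-v_{\theta'}\|_0\ge c\delta\sqrt{\eta H_0},\qquad W_2(p_\theta,p_{\theta'})\ge c\delta\eta\sqrt{H_0}.\tag{6.5}$$
The first bound follows from disjoint supports, and the third is (6.4).

For the second, put $h=(1-t)/t$, $\sigma_t^2=t^2+(1-t)^2$ and $P_hg(y)=\mathbb Eg((y+hZ)/\sqrt{1+h^2})$. Under $p_\theta$, the vector $X_t/\sigma_t$ has density $\varphi(1+P_hg_\theta)$. With $a=g_\theta-g_{\theta'}$, formula (2.2) gives
$$(v_\theta-v_{\theta'})(t,\sigma_ty)=\frac h{\sigma_t}\left\{\frac{\nabla P_ha}{1+P_hg_\theta}-\frac{P_ha\,\nabla P_hg_{\theta'}}{(1+P_hg_\theta)(1+P_hg_{\theta'})}\right\}(y).\tag{6.6}$$
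Here $|P_hg_\theta|\le1/2$ and $\|\nabla P_hg_{\theta'}\|_\infty\le(1+h^2)^{-1/2}$.

For the rest of the proof, unmarked norms of functions are taken in $L^2(\gamma_d)$. Let $a=\sum_{k\ge1}a_k$ be the Hermite decomposition. Then
$$\|P_ha\|^2=\sum_k(1+h^2)^{-k}\|a_k\|^2,\qquad \|\nabla P_ha\|^2=\sum_kk(1+h^2)^{-k}\|a_k\|^2.$$
By scaling and disjointness of supports,
$$\|a\|^2\asymp\delta^2H_0,\qquad \sum_kk\|a_k\|^2=\|\nabla a\|^2\asymp\eta^{-2}\|a\|^2,\qquad \sum_kk^2\|a_k\|^2\le C\eta^{-4}\|a\|^2.$$
The last sum equals $\|\nabla a\|^2+\sum_{i,l}\|\partial_i\partial_la\|^2$.

Since $(1+h^2)^{-k}\ge1-kh^2$, we have $\|\nabla P_ha\|\ge c\eta^{-1}\|a\|$ for $h\le c'\eta$, where $c'$ is a small constant. The second term in braces in (6.6) has norm $O(\|a\|)$. Integrating over these times gives
$$\|v_\theta-v_{\theta'}\|_0^2\ge c\eta^{-2}\|a\|^2\int_0^{c'\eta}h^2\,dh\ge c\eta\delta^2H_0,$$
which proves (6.5).

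There are $|\Lambda|\asymp\eta^{-d}$ signs. Once the divergence condition is checked, Assouad's lemma turns (6.5) into the lower bounds $c\eta^r$, $c\eta^{r+1/2}$ and $c\eta^{r+1}$. For (i) and (ii), that condition follows from (6.3), because $8\delta^2\le8\varepsilon^2/n$.

*Step 3: Information in the regression experiment.* Let $\theta,\theta'$ be neighbors, so that $\|a\|\le2\delta$. The wavelet $\psi_\lambda$ is the $x_1$-derivative of a function supported in $[0,1]^d$ with Lebesgue $L^2$ norm $O(\eta)$. Integration by parts gives $|\int au\,d\gamma_d|\le C\delta\eta\|\nabla u\|$ for smooth $u$. Taking for $u$ the partial sums of $\sum_ka_k/k$ yields
$$\sum_k\|a_k\|^2/k\le C\delta^2\eta^2.$$

The divergence of one observation is the divergence of the design plus half the squared distance between the velocities. By (6.6), it is at most
$$C\int_0^1\big(\|P_ha\|^2+h^2\|\nabla P_ha\|^2\big)\,dt=C\sum_k\|a_k\|^2\int_0^1\frac{1+kh^2}{(1+h^2)^k}\,dt.$$
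For $k\ge2$ the last integrand is at most $2/(1+kh^2/2)$, and $|dt/dh|\le1$. For $k=1$ the integral equals one. Thus the integral is $O(k^{-1/2})$ for every $k\ge1$. By Cauchy–Schwarz, the divergence is at most
$$C\|a\|\Big(\sum_k\|a_k\|^2/k\Big)^{1/2}\le C\delta^2\eta\le C\varepsilon^2/n.$$
For small $\varepsilon$ this is at most $1/(2n)$, which proves (iii). ∎

## 7. Related work

The target class and the single-draw formulation come from [7]. Proposition E.1 there shows, on one-parameter submodels, that uniform-time training loses efficiency at high frequencies. Theorem 6.1(iii) is a nonparametric counterpart of that observation.

Fitting separate models on dyadic time bands, and weighting their errors by the noise scale, goes back to Oko, Akiyama and Suzuki [20]. It was used for flow matching in [6, 8]. Nonuniform time sampling is also discussed in [20] as a way to limit the number of noise draws, and it is common in practice [5].

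The closest later result is that of Gao and Jiao [8], for $s$-Hölder densities bounded below on a cube. With $N$ uniformly timed pairs built from $n$ observations, they obtain $n^{-(s+1)/(2s+d)}+N^{-(s+1)/(2s+d+1)}$, up to logarithms. Our uniform-time exponent therefore first appeared there, for a different class. Their randomized Runge–Kutta sampler uses polynomially many evaluations.

Table 1 lists the most relevant guarantees for $d\ge3$. The smoothness $s$ is that of each paper's own class. The entry for González-Sanz et al. is quoted from [8, Table 1]. Their bounded-ratio condition does not cover GCR, which includes Gaussians of unequal variances.

**Table 1.** Wasserstein guarantees for $d\ge3$.

| Result | Targets | Time and noise | Loss | Exponent | Logarithms |
|---|---|---|---|---|---|
| [21] | Perturbed strongly log-concave | Integrated out | $W_1$ | $\frac{s+1}{2s+d}$ | Yes |
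| González-Sanz et al. | $p/\varphi$ bounded above and below | Integrated out | $W_2$ | $\frac{s+1}{2s+d}$ | Yes |
| [8] | Bounded below on a cube | $n^{1/(2s+d)}$ draws each | $W_2$ | $\frac{s+1}{2s+d}$ | Yes |
| [7] | GCR$(r)$ | One draw, uniform | $W_2$ | $\frac{r}{2r+d}$ | Yes |
| Theorem 3.1 | GCR$(r)$ | One draw, uniform | $W_2$ | $\frac{r+1}{2r+d+1}$ | No |
| Theorem 3.1 | GCR$(r)$ | One draw, graded | $W_2$ | $\frac{r+1}{2r+d}$ | No |

Derivative bounds like those of Proposition 4.2 are used in [21], under different hypotheses and on sets of high probability. Rates without logarithms were obtained in [4] for diffusion with kernel-based scores on a cube. Kunkel and Trabs [11] analyze flow matching in $W_1$ through kernel density estimation.

Gatmiry, Chen and Salim [9] obtain polylogarithmic sampling cost for Gaussian convolutions of compactly supported laws, assuming a subexponential score error. Proposition 5.3 requires only a time-integrated $L^2$ error, but its constants depend on the dimension.

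The exponent $(s+1)/(2s+d)$ for positive densities on a cube is due to Niles-Weed and Berthet [19]. The two logarithmic rates in Theorem 6.1(i) are known for the Gaussian empirical measure [2, 12, 22]. Our lower bounds show that no estimator improves on them over a GCR class with $\mathbf H\ge\mathbf H_*$.

## 8. Conclusion and discussion

The minimax $W_2$ rate under Gaussian-channel regularity is now determined up to constants in every dimension. For $d\ge3$ it is attained by flow matching with one draw per observation, convex training and polylogarithmic sampling cost. The same fitted field is rate optimal for the velocity and in total variation.

Several limitations remain. For $d\le2$, our flow estimator reaches $n^{-1/2+\beta}$ in $W_2$ for arbitrarily small fixed $\beta$, and the exact rate is attained here only by the empirical measure. The total variation bound concerns the exact flow. Theorem 6.1(iii) concerns Gaussian residuals and does not give a lower bound for every sieve under the original responses. Finally, as in [7], the tuning uses $r$ and $\mathbf H$, and the dependence of the constants on $d$ is not tracked.
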